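# Knitted-Tree Invariants Can Be Doubly Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faella and Parlato reduce memory safety to constrained Horn clauses (CHCs) over *knitted-trees*, whose nodes keep logs of at most $n$ frames, and argue that the resulting invariants are simple. We determine how large these invariants can be when the program has a simple classical proof. We give linear-time list programs that share one three-quantifier invariant and fit in logs of length $n$, yet every quantifier-free solution of their clauses in linear real arithmetic has $2^{2^{\Omega(n)}}$ atoms. Changing the backbone does not help: one error path needs an interpolant this large on every backbone of width up to $2^{\varepsilon n}$, for a fixed $\varepsilon>0$. The bound is tight. For programs without deallocation, every universal safety invariant that is inductive by instantiation yields a solution definable in the data theory, of length $2^{2^{O(n)}}$ in linear real arithmetic.

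## 1 Introduction

Proofs about heaps usually need quantifiers, and quantified invariants are hard to infer. The knitted-tree encoding of Faella and Parlato [5] offers a way around them. It lays an execution out on the input tree, called the *backbone*, and records at each node a bounded log of the steps taken there. A CHC solver then looks for a quantifier-free predicate on single logs. The authors observe that this predicate is very simple for their example. For programs that fit the input tree badly, they suggest other layouts, such as pairing the elements of two lists.

This paper shows how far these two ideas go. Large invariants are easy to force if a program is correct for a complicated reason. We therefore consider only programs with a **universal proof**: a universally quantified invariant whose preservation follows by instantiating it at the quantified nodes and the pointer variables. We prove three results.

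1. For programs $P_r$ with a common universal proof and logs of length $n=\Theta(r)$, every quantifier-free solution in linear real arithmetic (LRA) has $2^{\Omega(2^r/r)}$ atoms (Theorem 2).
2. One error path of $P_r$ needs an LRA interpolant with $2^{2^{r/4}}$ atoms on *every* backbone of width at most $2^{r/4}-2$ (Theorem 1). The knitted-tree itself has width $O(r)$.
3. Every universal proof of a program without `free` yields a solution definable in the data theory. The program may relink and allocate nodes. In LRA the solution is quantifier-free and has length $2^{2^{O(n)}}$ (Theorem 3).

Over LRA, knitted-trees thus always remove the quantifiers from such a proof, at a worst-case price of $2^{2^{\Theta(n)}}$.

*Example.* Fig. 1 shows $P_r$. The value of a node is a record $(x,y,\mathit{lev},\mathit{lane})$ of reals, and $T(x)=1-2|x|$ is the tent map. The statement `crash` dereferences **nil**.

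```
     pointer head, p;   real ℓ;   record cur, R0, R1
 1:  for each node p of the list do
 2:      cur := p→val
 3:      p→val := (cur.x, T(cur.x), 0, cur.lane)
 4:  cur.lev := −1;  R0.lev := −1;  R1.lev := −1
 5:  for ℓ := 0 to r+1 do
 6:      for each node p of the list do
 7:          cur := p→val
 8:          if cur.lev = ℓ then     // R is R1 if ℓ < cur.lane, else R0
 9:              if R.lev ≠ ℓ then R := cur
10:              elif ℓ ≤ r and R.y = cur.x then
11:                  p→val := (R.x, cur.y, ℓ+1, cur.lane);  R.lev := −1
12:              elif R.x = cur.x and R.y ≠ cur.y then crash
13:  exit
```
**Fig. 1.** The program $P_r$. The choice of `R` abbreviates a test and two copies of lines 9–12.

The program tabulates $T$ and repeatedly composes the table with itself: entries $(x,y)$ and $(y,z)$ of level $\ell$ yield an entry $(x,z)$ of level $\ell+1$. It crashes on two entries of the same level with equal arguments and different results. This cannot happen, because a composition of functions is a function. The universal proof says just that, and never mentions an iterate of $T$.

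A predicate on logs cannot compare distant entries, and we show that it must describe a long iterate of $T$ instead. If both halves of the list performed the same computation in the same order, a backbone that pairs the halves would avoid this. The two registers let the halves interleave their work differently, which defeats every narrow pairing.

*Organization of the paper.* Section 2 recalls the encoding and defines universal proofs. Section 3 introduces arbitrary backbones and the hard error path. Section 4 proves the lower bounds, and Section 5 the upper bound. Sections 6 and 7 discuss related work and open questions. The appendix checks the invariant of $P_r$.

## 2 Preliminaries

*Programs and formulas.* We use the language and semantics of [5], without `free`. Records abbreviate tuples of reals. An *atom* of LRA compares an affine form with $0$, and we count distinct atoms. A node is *held* if a pointer variable points to it.

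*Knitted-trees.* The backbone is the input tree, padded with unallocated leaves, $m$ of which per node serve for allocation. An execution is recorded by a walk on the backbone, the *lace*. Each step of the lace is either *internal* or a *crossing* to a neighbour, and appends a *frame* to the *log* of the node where it ends.

We write $\mathcal C(P,m,n)$ for the CHC system of [5, Fig. 3] with the query for null dereferences. Its only unknown is a predicate $\mathbf{Lab}$ on logs, and its clauses say the following.

- Initial logs are in $\mathbf{Lab}$.
- $\mathbf{Lab}$ is closed under internal steps.
- If two consistent logs of neighbours are in $\mathbf{Lab}$ and the lace crosses between them, the extended log of the receiver is in $\mathbf{Lab}$.
- No log in $\mathbf{Lab}$ contains an error frame.

We follow the clause-level definition [5, App. C] and ignore unspecified fields. We read it as faithful to the semantics, as [5, Thm. 1] asserts. In particular, a field written from a pointer variable denotes the value of that variable at the time of writing. We need only three properties, which come from this definition and from the locality and compositionality lemmas of [5].

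**(K1)** A frame consists of a discrete part from a finite set, the values of the data variables, and the value of its node. Data are changed or tested only by internal steps, using the top frame. Discrete parts depend on data only through the outcomes of tests. Each step completes one statement or leaves the configuration unchanged, and only the node where it ends can become held.

**(K2)** A crossing carries a *message*, consisting of a discrete part and the values of the data variables. The sender's log determines the message, and the message and the receiver's log determine the new frame. The *trace* of an edge is its sequence of messages, together with the initial allocation flag of its lower end. It can be read from either log, and consistent logs agree on it.

**(K3)** Cut two knitted-tree prefixes at edges with the same trace. The upper half of one and the lower half of the other form a prefix.

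A *skeleton* is the discrete part of a prefix built with arbitrary outcomes for the data tests. By (K1), property (K3) also holds for skeletons and discrete traces.

*Universal proofs.* Let $I=\forall u_1\dots u_d.\,\psi$, where $\psi$ is a Boolean combination of data atoms and shape atoms. A *data atom* is an atom of the data theory over the data variables and the values of the $u_i$. A *shape atom* is any predicate of the $u_i$, the program counter and the pointers that does not depend on data. We say that $I$ *holds on* a set $Z$ if $\psi$ is true whenever each $u_i$ is an allocated node of $Z$ or **nil**, which carries a dummy value.

**Definition 1.** $I$ is a **universal proof** for $P$ if:

- **(U1)** $I$ holds in all initial configurations.
- **(U2)** If $c\to_P c'$, the set $Z$ contains all nodes held in $c$ or $c'$, and $I$ holds on $Z$ in $c$, then $I$ holds on $Z$ in $c'$.
- **(U3)** In no error configuration does $I$ hold on the set of held nodes.

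Condition (U2) is what we mean by *inductive by instantiation*.

**Problem 1.** If $P$ has a universal proof, does $\mathcal C(P,m,n)$ have a definable solution, and how large must it be?

Let $n_r$ be the least $n$ for which no $(0,n)$-knitted-tree of $P_r$ overflows. The next lemma is proved in the appendix.

**Lemma 1.** *The programs $P_r$ have a common universal proof with three quantifiers. Each makes $r+3$ passes over its input, and $n_r=\Theta(r)$.*

## 3 Backbones: Laying Out Error Paths on Trees

Fix the length of the input list and an outcome for every data test. This determines a *control path*. Its *path formula* has fresh variables for the initial data, for every stored value, and for a copy of all data variables after each statement. Each statement occurrence contributes one constraint, describing its effect or its chosen outcome. For a safe program, the formula of a path ending in an error is unsatisfiable.

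**Definition 2.** A **backbone of width $w$** for a control path is a rooted tree, with each constraint assigned to a node, such that:

- every node has at most $w$ children and at most $w$ constraints;
- the constraints on the two sides of any edge share at most $w$ variables.

An **interpolant** at an edge is a formula over the shared variables that follows from the constraints below the edge and contradicts the others.

A knitted-tree of $P_r$ is a backbone of width $O(r)$. Any tree decomposition of the path formula with bags of size $w\ge2$ gives one of width $w$, by duplicating bags. If a CHC system unfolds along a backbone, with predicates on the shared variables, then a solution supplies an interpolant at every edge [11].

Consecutive statements share a copy of the data variables. Hence the path changes sides of any edge at most $w$ times.

**The hard path.** From now on $r$ is a positive multiple of $4$, and
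$$t=2^{r/4},\qquad s=t^2,\qquad L=t^4=2^r .$$
The list has nodes $a_1,\dots,a_{2L}$ and $b_1,\dots,b_{2L}$. Its first half is ordered
$$a_1,a_{L+1},\ a_2,a_{L+2},\ \dots,\ a_L,a_{2L},$$
and its second half is ordered with a shift of $s$:
$$b_1,\dots,b_s,\quad b_{s+1},b_{L+1},\ b_{s+2},b_{L+2},\ \dots,\ b_L,b_{2L-s},\quad b_{2L-s+1},\dots,b_{2L}.$$
Nodes of index at most $L$ have lane $0$, and the others have lane $r$.

The path $\pi_r$ proceeds as follows. At the start of pass $\ell$, the nodes of level $\ell$ are those whose index is divisible by $2^\ell$.

- For $\ell<r$, low indices use `R0` and high indices use `R1`. In each half, each register receives an even number of entries, in increasing order of index, and composes them in pairs.
- Pass $r$ uses only `R0`. It composes $a_L$ with $a_{2L}$, and $b_L$ with $b_{2L}$.
- Pass $r+1$ compares $a_{2L}$ with $b_{2L}$ and crashes.

**Faulty valuations.** For $\xi,\eta\in\mathbb R^{[0,2L]}$, define a valuation $\nu(\xi,\eta)$ of the path formula. Node $a_i$ starts with $x=\xi_{i-1}$, and line 3 stores $y=\xi_i$ in it, whether or not this is correct. Node $b_i$ uses $\eta$ in the same way. Lanes are as above, other initial values are $0$, and all other assignments are carried out correctly.

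Each real variable then equals a constant, or one particular $\xi_i$ or $\eta_i$. In the latter case its *index* is $i$.

Suppose $\xi_0=\eta_0$ and $\xi_{2L}\ne\eta_{2L}$. Then every test has the outcome chosen in $\pi_r$. Only the constraints of line 3 can fail, and they read
$$A_i:\ \xi_i=T(\xi_{i-1}),\qquad B_i:\ \eta_i=T(\eta_{i-1})\qquad(1\le i\le 2L).$$
We call such a valuation **faulty** if exactly one of them fails.

Fix an edge of a backbone. A formula **locates faults** if, on faulty valuations, it is true exactly when the failing constraint lies on one designated side. Every interpolant does so: it is true when all constraints below the edge hold, and false when all the others hold. An index $k$ is **split** if $A_k$ and $B_k$ lie on opposite sides.

## 4 Lower Bounds

The first lemma shows that a formula that locates faults must describe $T$ across any gap that contains a split index.

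**Lemma 2 (Gap).** *Let $0\le i<k\le j\le 2L$, where $k$ is split. Let $J$ be a quantifier-free LRA formula that locates faults and has no variable of index strictly between $i$ and $j$. Then $J$ has at least $2^{j-i}$ atoms.*

*Proof.* The branches $T_+(x)=1-2x$ and $T_-(x)=1+2x$ map $(0,1)$ and $(-1,0)$ bijectively onto $(-1,1)$. So for each $\epsilon\in\{+,-\}^{2L}$ there is a nonempty open interval of points $z_0$ whose orbit $z_q=T^q(z_0)$ has $z_{q-1}$ of sign $\epsilon_q$ for all $1\le q\le2L$. Fix all signs except $\omega=(\epsilon_{i+1},\dots,\epsilon_j)$.

Take such an orbit $z$. Let $z^\delta$ be obtained by adding $\delta$ to $z_k$ and iterating $T$ from there. For small $\delta$,
$$z^\delta_q=z_q+\kappa_q\delta,$$
where $\kappa_q=0$ for $q<k$ and $\kappa_q=\pm2^{q-k}$ for $q\ge k$. For small $\delta>0$, the valuations $\nu(z^\delta,z)$ and $\nu(z,z^{-\delta})$ are faulty at $A_k$ and $B_k$, respectively. So $J$ distinguishes them. Since $J$ has finitely many atoms, the form $\lambda$ of one atom has different signs on them for arbitrarily small $\delta$.

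Write $\lambda(\nu(\xi,\eta))=c+\sum_q(g_q\xi_q+h_q\eta_q)$, where $q\le i$ or $q\ge j$. Let $\lambda_0=\lambda(\nu(z,z))$. The two values of $\lambda$ are
$$\lambda_0+\delta\sum_{q\ge j}g_q\kappa_q\qquad\text{and}\qquad\lambda_0-\delta\sum_{q\ge j}h_q\kappa_q .$$
It follows that
$$\lambda_0=0\qquad\text{and}\qquad\sum_{q\ge j}(g_q+h_q)\kappa_q\ne0.\tag{1}$$

For $q\le i$, the value $z_q$ is an affine function of $z_i$. For $q\ge j$, it is an affine function of $z_j$. These functions depend only on the fixed signs. Hence $\lambda_0=F(z_i)+Gz_j$, where the affine function $F$ and the constant $G$ depend on the atom but not on $\omega$ or $z$. The sum in (1) equals $G\kappa_j$, so $G\ne0$.

Thus each atom determines at most one line in the plane, and these lines cover all the points $(z_i,z_j)$. For fixed $\omega$, those points fill a segment of the graph of the affine map $T_{\epsilon_j}\circ\dots\circ T_{\epsilon_{i+1}}$. That graph must therefore be one of the lines. The $2^{j-i}$ maps are distinct, since their inverses send $(-1,1)$ to disjoint intervals. ∎

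The second lemma shows that no narrow backbone keeps the two halves aligned.

**Lemma 3 (Misalignment).** *Every backbone for $\pi_r$ of width $w\le t-2$ has an edge with at least $s-w$ split indices.*

*Proof.* Take a lowest node whose subtree contains at least $(w+1)s$ of the constraints $A_1,\dots,A_L$. The subtree contains at most $w+w(w+1)s$ of them. Since $w+(w+1)^2s\le L$, at least $(w+1)s$ lie outside it. Consider the edge above this node.

The constraints $A_1,\dots,A_L$ occur in this order on $\pi_r$, so they form at most $w+1$ runs lying on one side. Each side therefore has a run of length at least $s$, and every residue class modulo $s$ meets both sides. In each class choose $i\le L-s$ with $A_i$ and $A_{i+s}$ on opposite sides. Then two consecutive members of
$$A_i,\quad A_{L+i},\quad B_{L+i},\quad B_{i+s},\quad A_{i+s}$$
lie on opposite sides.

The nodes $a_i,a_{L+i}$ are adjacent in the list, and so are $b_{i+s},b_{L+i}$. The corresponding pairs of constraints span disjoint stretches of $\pi_r$, so at most $w$ of these pairs are separated. For at least $s-w$ of the chosen $i$, one of $L+i$ and $i+s$ is therefore split. These indices are all distinct. ∎

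**Theorem 1.** *Every backbone for $\pi_r$ of width at most $2^{r/4}-2$ has an edge at which every quantifier-free LRA interpolant has at least $2^{2^{r/4}}$ atoms.*

*Proof.* Let $w$ be the width and take the edge of Lemma 3. An interpolant has at most $w$ variables. Their indices cut $(0,2L]$ into at most $w+1$ intervals $(i,j]$. One of these contains at least $(s-w)/(w+1)\ge t$ split indices, and so has $j-i\ge t$. Apply Lemma 2. ∎

The clauses of [5] pass information in both directions along an edge, so $\mathbf{Lab}$ is not itself an interpolant. It still yields a formula that locates faults.

**Theorem 2.** *For every $n\ge n_r$, every quantifier-free LRA solution of $\mathcal C(P_r,0,n)$ has $2^{\Omega(2^r/r)}$ atoms.*

*Proof.* Let $\mathbf{Lab}$ be a solution with $K$ atoms. Lay $\pi_r$ out on the input list and consider the middle edge, between $a_{2L}$ and $b_1$. Every index is split there.

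Fill the frames with a faulty valuation. Every step of the lace obeys the rules of the encoding, except the faulty execution of line 3. That step is internal, so neighbouring logs remain consistent.

Call a node *tainted* from the first moment at which its log is outside $\mathbf{Lab}$. No node is tainted initially. By the clauses, a node can become tainted only by performing the faulty step or by receiving the lace from a tainted neighbour. By the query, $b_{2L}$ is tainted at the end.

If the fault is in the first half, the taint must reach $b_{2L}$ through $a_{2L}$ and then $b_1$. If the fault is in the second half, $a_{2L}$ cannot become tainted before $b_1$. So the statement "at some moment $a_{2L}$ is tainted and $b_1$ is not" locates faults.

This statement is a Boolean combination of $O(r)$ instances of $\mathbf{Lab}$, one for each prefix of the two logs, with unused fields set to constants. It has $O(rK)$ atoms and $O(r)$ variables. The indices of these variables leave a gap of length $\Omega(L/r)$. By Lemma 2, $K=2^{\Omega(L/r)}$. ∎

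*Remark 1 (Integers).* Both theorems hold in Presburger arithmetic with congruence atoms, if $T(x)=M-2|x|$ for an input variable $M$. Take $z$ and $\delta$ rational in Lemma 2. Scale $\xi,\eta$ by a large $M$ that makes them and $M$ divisible by all moduli. Congruence atoms then have fixed truth values. Each remaining form equals $M\lambda(\xi,\eta)$ plus a constant, with $\lambda$ affine, so its sign is determined by that of $\lambda$. The proof of Lemma 2 uses nothing more.

*Remark 2 (Conditional terms).* Our atom counts are unaffected by sharing subformulas, but they exclude if-then-else *terms*. A formula of DAG size $S$ with such terms expands to one with at most $S2^S$ atoms. For these formulas, the theorems give $S=2^{\Omega(r)}$.

## 5 From Universal Proofs to Solutions of CHCs

We now show that no program with a universal proof does essentially worse than $P_r$.

**Theorem 3.** *Let $P$ be a program without `free` that has a universal proof $I$. For all $m,n$, the system $\mathcal C(P,m,n)$ has a solution that is first-order definable in the data theory. If the expressions and tests of $P$ and the data atoms of $I$ are definable in LRA, it has a quantifier-free solution of length $2^{2^{O(n)}}$, for fixed $P$, $I$ and $m$.*

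The idea is to attach a promise to each message. The sender promises that $I$ holds for everything that the receiving side could contain, given the receiver's own last promise.

### 5.1 Views

Given a trace $\theta$, the *idle* side of the edge is the side that the lace is not on. A **view** for $\theta$ consists of:

- the idle half of a skeleton, cut at an edge whose discrete trace is that of $\theta$;
- a set of *visible* nodes of this half;
- a data value for each visible node.

Some nodes are *mandatory* and must be visible: the endpoint of the edge, and the nodes of the half that were held when the lace last left it. The logs of the half determine these nodes.

Let $\alpha$ be a view for $\theta$ and $\beta$ a view for $\theta\mu$. They lie on opposite sides and, by (K3), combine into a skeleton that ends with the crossing $\mu$. Write $\alpha\perp_\mu\beta$ if $I$ holds on the visible nodes at that moment, with the data variables taken from $\mu$.

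If $\theta$ has no messages, let $S(\theta)$ contain all views for $\theta$. Then define
$$S(\theta\mu)=\{\beta:\ \alpha\perp_\mu\beta\text{ for all }\alpha\in S(\theta)\}.\tag{2}$$

A log is *legal* if its discrete part occurs in a skeleton, its internal steps compute and test data correctly, and arrivals leave the value of its node unchanged. Let $\sigma$ be a legal log of a node $u$, with the lace at its top frame. It determines a trace $\theta_e$ for each edge $e$ at $u$, and the far side of each edge is idle.

**Lemma 4.** *For every such $\sigma$, the following hold.*

1. *Choose $\gamma_e\in S(\theta_e)$ for every $e$, attach these views to $u$, and make $u$ visible. Then $I$ holds on the visible nodes.*
2. *Suppose the next step sends $\mu$ across $e$. Choose $\gamma_f\in S(\theta_f)$ for every $f\ne e$. Then $u$ and these views form a view in $S(\theta_e\mu)$.*

*Proof.* By (K3), attaching the views gives a skeleton. By (K1), no node of an idle side becomes held while the lace is away. The visible nodes therefore include all nodes held before or after the next step. That step accesses no data of invisible nodes, so we may give them arbitrary values and apply (U2). Hence the next step preserves $I$ on the visible nodes.

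In particular, claim 1 for $\sigma$ implies claim 2 for $\sigma$. Take any $\alpha\in S(\theta_e)$ as $\gamma_e$ and perform the crossing.

We prove claim 1 by induction on the length of $\sigma$, according to its top frame.

- *The initial frame of the lace.* Use (U1).
- *An internal frame.* Use the induction hypothesis and the preservation just shown.
- *The first arrival at $u$, with message $\mu'$ on edge $e$.* Before the arrival, $u$ and the $\gamma_f$ with $f\ne e$ form a view $\beta$ for a trace without messages. All such views belong to $S$. By (2), $\beta\perp_{\mu'}\gamma_e$, which is the claim.
- *A later arrival on edge $e$.* The previous frame of $u$ sent the lace across $e$, so $\theta_e=\theta\mu\mu'$. Claim 2 for the shorter log shows that $u$ and the $\gamma_f$ with $f\neq e$ form a view $\beta\in S(\theta\mu)$. Again (2) gives $\beta\perp_{\mu'}\gamma_e$. ∎

Let $\mathbf{Lab}$ contain the initial logs of unvisited nodes, and every legal log $\sigma$ for which all sets $S(\theta_e)$ are nonempty.

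**Lemma 5.** *$\mathbf{Lab}$ is a solution of $\mathcal C(P,m,n)$.*

*Proof.* The initial log of the root is legal, and its traces have no messages, so it is in $\mathbf{Lab}$. Internal steps preserve legality and change no trace.

Consider a crossing $\mu$ between consistent logs in $\mathbf{Lab}$, on an edge with trace $\theta$. By (K2) and (K3), the extended log of the receiver is legal. The sender's sets are nonempty, so Lemma 4(2) gives $S(\theta\mu)\ne\emptyset$. The receiver's other traces are unchanged. Its extended log is therefore in $\mathbf{Lab}$.

Finally, suppose a log in $\mathbf{Lab}$ contains an error frame, which must be its top frame. Lemma 4(1) gives an error configuration in which $I$ holds on a set containing the held nodes. This contradicts (U3). ∎

### 5.2 Definability and Size

*Proof of Theorem 3.* Let $D=d+v+1$, where $I$ has $d$ quantifiers and $P$ has $v$ pointer variables. A view is *small* if it has at most $D$ visible nodes.

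Since $I$ is universal, each $S(\theta)$ is closed under hiding nodes that are not mandatory. A failure of $\alpha\perp_\mu\beta$ involves at most $d$ nodes of $\alpha$. Hence it suffices to consider small $\alpha$ in (2). Likewise, $S(\theta)$ is nonempty exactly when it contains a small view.

Split a small view into a vector of $D$ data values, padded if necessary, and a *shape*, which is everything else. For fixed shapes of $\alpha$ and $\beta$, the condition $\alpha\perp_\mu\beta$ is a Boolean combination of instances of the data atoms of $I$. These instances use the data $\bar a$ of $\alpha$, the data $\bar b$ of $\beta$, and the data of $\mu$. They form a finite set $\Delta$ that does not depend on the shapes.

*Definability.* We claim that for each $j$ there is a finite set $\Phi_j$ of formulas with the following property. For every discrete trace with $j$ messages and every small shape, some formula in $\Phi_j$ defines membership in $S(\theta)$, as a condition on the data of the trace and the view.

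Take $\Phi_0=\{\mathit{true}\}$. By (2), membership after $j+1$ messages is a conjunction, over the shapes of $\alpha$, of formulas
$$\forall\bar a.\ (\varphi\to\chi),\tag{3}$$
where $\varphi\in\Phi_j$ and $\chi$ is a Boolean combination of $\Delta$. There may be infinitely many shapes, but there are only finitely many formulas (3) up to equivalence. This proves the claim.

In the same way, nonemptiness of $S(\theta)$ is a finite disjunction of formulas $\exists\bar b.\,\varphi$. There are finitely many discrete logs, and legality is definable for each. So $\mathbf{Lab}$ is definable, and it is a solution by Lemma 5.

*Size in LRA.* Say that a family of affine forms *determines* a set if membership depends only on the signs of these forms. The sets determined by one family are closed under complement and under arbitrary unions and intersections.

If $K$ forms determine a set, at most $K^2$ forms determine its projection along a variable. Keep the forms that do not contain the variable, solve the others for it, and take the pairwise differences of the solutions. This new family depends only on the old family.

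Suppose $K_j$ forms determine all the membership conditions after $j$ messages. Formula (3) quantifies a constant number of reals, so
$$K_{j+1}\le(K_j+|\Delta|)^{C}$$
for a constant $C$. A trace has $O(n)$ messages. Hence, for each discrete log, $K=2^{2^{O(n)}}$ forms determine $\mathbf{Lab}$. Their coefficients have $2^{O(n)}$ bits, since each projection multiplies bit lengths by at most a constant.

A log has $O(n)$ real variables, so these forms have $K^{O(n)}$ realizable sign patterns. There are $2^{O(n\log n)}$ discrete logs. Listing the accepted patterns for each of them gives a quantifier-free formula of length $2^{2^{O(n)}}$. ∎

The programs $P_r$ differ only in a numeral and share their proof, so these estimates are uniform in $r$. With Lemma 1 and Theorem 2 we obtain the following.

**Corollary 1.** *For $n=n_r$, the shortest quantifier-free LRA solution of $\mathcal C(P_r,0,n)$ has length $2^{2^{\Theta(n)}}$.*

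## 6 Related Work

The encoding and its locality and compositionality properties are due to Faella and Parlato [5], who discuss the form of its invariants through an example. It belongs to a line of work that verifies programs along tree decompositions of their executions [8]. We know of no earlier size bounds for its solutions.

Quantifier elimination over the reals has doubly exponential cost [4, 13]. We borrow the iterated tent map from Brown and Davenport [3], and repeated composition is the standard device in those proofs. These results concern formulas *equivalent* to a given one. An invariant may be any separating predicate, and in Theorem 1 the prover also chooses the cuts. Lemmas 2 and 3 deal with these two freedoms. Reading an interpolant as a way to locate a falsified constraint is familiar from proof complexity [7].

Shemer et al. [12] show that the existence of a linear invariant can depend on how two runs are aligned, and they search for a good alignment. Theorem 1 gives a quantitative obstacle that applies to all narrow tree-shaped alignments, even when the backbone is chosen with the error path in hand.

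Proofs by bounded instantiation underlie the CHC methods of Bjørner et al. [2] and Monniaux and Gonnord [10], and are studied by Feldman et al. [6]. Definition 1 is a semantic version of this idea. Mann et al. [9] avoid quantifiers by adding history and prophecy variables. Theorem 3 leaves the program unchanged and relies on the bounded number of crossings. Each step of (2) is a polarity in the sense of Birkhoff [1].

## 7 Conclusions and Directions for Future Research

For a given log length, knitted-trees can express every universal proof of a program without deallocation. Over LRA the worst-case cost is doubly exponential in that length, and no narrow backbone avoids it. The simplicity of invariants observed in [5] therefore does not follow from a bounded number of passes, even together with a short classical proof.

**Future Work.** Three questions remain open.

*Richer Terms.* With conditional terms, our lower bound is singly exponential and our upper bound doubly exponential.

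*Integers.* The lower bounds and definability carry over to Presburger arithmetic, but our size estimate in Theorem 3 is specific to the reals.

*Comparisons Only.* Our lower bounds use arithmetic. It would be useful to know whether universal proofs of programs that only compare keys yield solutions of polynomial size.

## A Additional Proofs

*Proof of Lemma 1.* Each of the $r+3$ passes rewinds to `head` and then executes a bounded number of statements at each node. It adds at least one and at most a constant number of frames to the log of each list node. Hence $n_r=\Theta(r)$.

The shape part of $I$ says that the heap is an acyclic list starting at `head`, and that `p` is not **nil** inside the loops over the list. This part does not depend on $Z$ and is clearly preserved.

In lines 1–4, $I$ says that every node already processed has $\mathit{lev}=0$ and $y=T(x)$. Being processed is a shape property, determined by `p` and the program counter. At line 4, $I$ also records which levels have been reset. These statements satisfy (U2), since line 3 establishes the property for the one node that becomes processed.

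In lines 5–12, an *item* is the value of a node other than **nil**, or one of `cur`, `R0`, `R1`. Here $I$ says that $\ell\ge0$ and that all items $f,g,h$ satisfy:

- **(a)** $f.\mathit{lev}\le\ell+1$.
- **(b)** If $f.\mathit{lev}=g.\mathit{lev}\in\{\ell,\ell+1\}$ and $f.x=g.x$, then $f.y=g.y$.
- **(c)** If $f.\mathit{lev}=g.\mathit{lev}=\ell$, $h.\mathit{lev}=\ell+1$, $f.y=g.x$ and $h.x=f.x$, then $h.y=g.y$.

Inside the branches, $I$ also records the tested facts about `R` and `cur` that are used below, and at `crash` it is false. This needs three quantifiers and does not mention $r$.

Fix $Z$ as in (U2), and consider only the three record variables and the nodes of $Z$. Conditions (a)–(c) hold on entry to line 5, since every item either has level $-1$, or has level $0$ and $y=T(x)$. They are preserved by copying one item over another, which covers lines 7 and 9 because `p` points into $Z$. They are also preserved by setting a level to $-1$.

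Line 11 creates an item $h'$ of level $\ell+1$ with $h'.x=R.x$ and $h'.y=\mathit{cur}.y$. At that point $R$ and $\mathit{cur}$ have level $\ell$, and $R.y=\mathit{cur}.x$. Condition (a) is immediate.

- For (b), let $h$ be an old item of level $\ell+1$ with $h.x=R.x$. Condition (c) for $R,\mathit{cur},h$ gives $h.y=h'.y$.
- For (c), let $f,g$ have level $\ell$, with $f.y=g.x$ and $f.x=R.x$. By (b), $f.y=R.y$, so $g.x=\mathit{cur}.x$. By (b) again, $g.y=h'.y$.

When $\ell$ is incremented, (a) shows that no item has the new level $\ell+1$. So (c) is vacuous, and (a) and (b) are inherited. The test at line 12 is reached only when $R$ and $\mathit{cur}$ have level $\ell$, so by (b) it fails. This proves (U2).

Condition (U1) holds because no node is processed initially. Condition (U3) holds because $I$ excludes `crash` and guarantees that `p` is not **nil** at every other dereference. ∎
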